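# A sharp inequality for empty windows and ties under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local empirical process averages the observations that fall in a window $[x-h,x+h]$. For independent data with a positive density there are no ties, and the window is occupied with probability tending to one as soon as $nh\to\infty$. We determine how badly this can fail for a stationary sequence whose maximal correlation coefficients are bounded by $r_k$. In the worst case, $n$ must be replaced by $n\exp\{-(1+o(1))\sum_{k\le n}\vartheta(r_k)/k\}$, where $\vartheta$ is the inverse of $\theta\mapsto\Gamma(\frac{1+\theta}{2})^2/\Gamma(\theta)$. The bound is nonasymptotic and uniform over windows. It is matched by sequences of uniform random variables in which every value recurs infinitely often. Under strong mixing alone, the expected number of distinct observations is at least of order $n\exp\{-(2+o(1))\sum_{k\le n}\alpha(k)/k\}$, and the constant $2$ cannot be lowered below $4/\pi$.

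## 1. Introduction

This paper asks how many distinct values a mixing sample must contain, and how wide a window must be to contain any of them. The questions come from Alvarez and Pinto (2023), who study the local empirical process

$$S_n(x,f;h)=\frac1{\sqrt{nh}}\sum_{i=1}^n\mathbf 1\{x-h\le X_i\le x+h\}f(Z_i)$$

under strong mixing. They assume a marginal density for $X_i$ but no joint densities. One step of their proof treats $\sum_i\mathbf 1\{X_i=x\}$ as being at most one. Without independence, however, a continuous marginal does not exclude ties. We show that under slow mixing almost the whole sample can consist of repetitions, so that windows much wider than $1/n$ are empty.

In terms of the maximal correlation coefficients $\rho(k)$, we find the exact exponent of this loss. If $\rho(k)\le\gamma/\log k$, the critical bandwidth is $(\log n)^{\gamma/\pi+o(1)}/n$. If we know only that $\rho(k)\le r<1$, it is $n^{\theta-1+o(1)}$, where $\Gamma(\frac{1+\theta}2)^2/\Gamma(\theta)=r$. For the number of distinct values we also treat strong mixing, where we determine the exponent up to a factor $\pi/2$.

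The nearest earlier bound that we know of combines the second moment method with the variance inequality for $\rho$-mixing sums (Ibragimov, 1975; Peligrad, 1982). That argument loses a factor $1+r$ whenever the sample size doubles, which gives the exponent $\log_2(1+r)$ in place of $\theta$. For $r=1/2$ these exponents are about $0.58$ and $0.21$. For small $r$ they are about $r/\log 2$ and $r/\pi$. Abadi and Saussol (2011) show that hitting times of rare events are approximately exponential under strong mixing, after a rescaling that depends on the event. Our concern is the size of that rescaling. Gao, Hou and Lin (2026) show that, under exponential strong mixing, the distance to the $k$th nearest neighbour keeps its iid order when $k\gtrsim\log n$. We identify how the order of the nearest neighbour distance changes when mixing is slow.

Section 2 states the inequality and its converse. Section 3 applies them to bandwidths and ties, and treats strong mixing. Section 4 lists what remains open. All three theorems are proved in the appendices.

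## 2. A sharp inequality for empty windows

Throughout, $\{X_i\}_{i\in\mathbb Z}$ is a strictly stationary real sequence, and $D_n$ is the number of distinct values among $X_1,\dots,X_n$. With $\mathcal P=\sigma(X_i:i\le0)$ and $\mathcal F_k=\sigma(X_i:i\ge k)$, put

$$\alpha(k)=\sup_{A\in\mathcal P,\,B\in\mathcal F_k}|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|,\qquad \rho(k)=\sup_{F\in L^2(\mathcal P),\,G\in L^2(\mathcal F_k)}|\operatorname{Corr}(F,G)|.$$

Then $\alpha(k)\le\rho(k)/4$. For $\theta\in[0,1]$, define

$$\mathsf B(\theta)=\int_0^1\big(t(1-t)\big)^{(\theta-1)/2}dt,\qquad R(\theta)=\theta\,\mathsf B(\theta)=\frac{\Gamma(\frac{1+\theta}2)^2}{\Gamma(\theta)}.$$

The function $\mathsf B$ decreases from $\pi$ to $1$. Since $\Gamma'/\Gamma$ is increasing, $R$ increases strictly from $0$ to $1$. Let $\vartheta$ be its inverse. Then $\vartheta(r)\ge r/\pi$, and $\vartheta(r)\sim r/\pi$ as $r\to0$.

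Fix a nonincreasing sequence $(r_k)_{k\ge1}$ in $[0,1]$ with limit $r_\infty<1$, and set

$$L_n=\sum_{k=1}^n\frac{\vartheta(r_k)}k.$$

**Theorem 1.** *For every $\eta>0$ there is a constant $c>0$, depending only on $\eta$ and $(r_k)$, with the following property. If $\rho(k)\le r_k$ for all $k$, then for every $n\ge1$ and every Borel set $I$, with $p=\mathbb P[X_0\in I]$,*

$$\mathbb P[X_1\notin I,\dots,X_n\notin I]\le\big(1+np\,e^{-(1+\eta)L_n}\big)^{-c}.\tag{1}$$

The exponent $L_n$ cannot be improved, and one sequence shows this for all sets $I$ at once.

**Theorem 2.** *Suppose also that $L_n\to\infty$ and $\log r_k/\log k\to0$. For every $\eta\in(0,1)$ there are a constant $C$ and a strictly stationary sequence, with $X_0$ uniform on $[0,1]$ and $\rho(k)\le r_k$ for all $k$, such that for every $n$ and every Borel set $I$,*

$$\mathbb E D_n\le Cn\,e^{-(1-\eta)L_n},\qquad \mathbb P[X_i\in I\text{ for some }1\le i\le n]\le \mathbb P[X_0\in I]\;\mathbb ED_n.\tag{2}$$

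*Almost surely, every value taken by this sequence is taken infinitely often.*

Appendix A proves Theorem 1 by correlating a function of the time since the last visit to $I$ with the same function of the time until the next visit. This produces a Hankel form in the law of the return time. Testing it on a gamma density gives a differential inequality with the sharp constant. For Gaussian sequences, the link between past–future correlation and Hankel forms is classical (Peller and Khrushchev, 1982).

Appendix B proves Theorem 2 with a Poisson system of null recurrent renewal processes. Systems driven by null recurrent chains go back to Rosiński and Samorodnitsky (1996), who obtained mixing in the ergodic-theoretic sense. Our classes of tied observations are the cells of a max-stable tessellation, and Dombry and Kabluchko (2018) characterise when such cells are unbounded. What we add to these constructions is the sharp bound on their maximal correlations.

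**Remark 1** (Multidimensional $X$). The proof of Theorem 1 uses only the indicators $\mathbf 1\{X_i\in I\}$. It holds on any measurable space, with the same constant.

**Remark 2** (Range of rates). If $\sum_k r_k/k<\infty$, then $L_n$ is bounded and (1) gives the iid threshold $np\to\infty$. The regularity condition in Theorem 2 covers constant rates, as well as rates such as $1/\log k$ and $1/(\log k\log\log k)$.

## 3. Application: critical bandwidths and the number of ties

Let $X_0$ have a density $g$, and consider bandwidths $h\in[a_n,b_n)$ with $b_n\to0$. Taking $I=[x-a_n,x+a_n]$ in (1) and $I=[x-b_n,x+b_n]$ in (2) gives the following.

**Corollary 1.** *Let $\eta\in(0,1)$.*

1. *Suppose $\rho(k)\le r_k$ and $na_ne^{-(1+\eta)L_n}\to\infty$. Let $x$ be a Lebesgue point of $g$ with $g(x)>0$. With probability tending to one, $S_n(x,1;h)>0$ for all $h\ge a_n$.*
2. *Suppose $nb_ne^{-(1-\eta)L_n}\to0$, and take the sequence of Theorem 2. At every $x$, with probability tending to one, $S_n(x,f;h)=0$ for all $f$ and all $h<b_n$.*

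In the second case the kernel density estimate is zero and the local regression estimate is undefined, although $na_n$ may tend to infinity.

If $r_k\sim\gamma/\log k$, then $L_n\sim(\gamma/\pi)\log\log n$. If $r_k=r$, then $L_n\sim\vartheta(r)\log n$. These give the two critical bandwidths stated in the introduction. For example, a window of the usual width $n^{-1/5}$ is occupied with probability tending to one if $r<R(4/5)\approx0.981$. It can be empty with probability tending to one if $r>R(4/5)$.

Now consider ties. Suppose the law of $X_0$ has no atoms. Partition the line into $n$ sets of probability $1/n$, and note that $D_n$ is at least the number of occupied sets. Theorem 1 gives

$$\mathbb ED_n\ge c\,n\,e^{-(1+\eta)L_n},$$

which matches (2). A bound of this kind survives under strong mixing alone.

**Theorem 3.** *Suppose that the law of $X_0$ has no atoms and that $\alpha(k)\to0$. For every $\eta>0$ there is $c>0$ such that, for all $n$,*

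$$\mathbb ED_n\ge c\,n\exp\Big\{-(2+\eta)\sum_{k=1}^n\frac{\alpha(k)}k\Big\}.$$

For the converse, let $\bar\alpha_k\le1/4$ decrease to zero, with $\log\bar\alpha_k/\log k\to0$ and $\sum_k\bar\alpha_k/k=\infty$. Theorem 2 with $r_k=4\bar\alpha_k$ gives a sequence with $\alpha(k)\le\bar\alpha_k$ and

$$\mathbb ED_n\le Cn\exp\Big\{-(1-\eta)\frac4\pi\sum_{k=1}^n\frac{\bar\alpha_k}k\Big\}.$$

So $\sum_k\alpha(k)/k<\infty$ forces $\mathbb ED_n$ to grow linearly. At any of these slower rates, $\mathbb ED_n$ can be $o(n)$, with every value recurring forever.

## 4. Concluding remarks

We have found the exact exponent by which dependence can reduce the number of distinct observations and the chance that a window is occupied, in terms of maximal correlations.

Two questions remain. Under strong mixing, we have shown only that the best constant in Theorem 3 lies in $[4/\pi,2]$. Also, an occupied window is necessary for consistency of a local estimator but is not sufficient. We do not claim that the threshold for consistency has the same constant.

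## Appendix A. Proof of Theorem 1

Assume $0<p<1$. The constants $c,C$ may change from line to line. They depend on $(r_k)$ and on auxiliary parameters, but never on the sequence, on $I$ or on $n$.

Let $H(n)$ be the probability that $X_i\in I$ for some $1\le i\le n$. Let $\mathcal O(n)=H(n)/(1-H(n))\in(0,\infty]$ be the corresponding odds. We start with a crude estimate.

**Lemma 1.** *There is $\delta\in(0,1]$, depending only on $(r_k)$, such that $\mathcal O(n)\ge c(n/n')^\delta\,\mathcal O(n')$ for all integers $n\ge n'\ge1$.*

*Proof.* Fix $m$ with $r_m<1$, and write $H=H(n)$. Two blocks of length $n$, separated by $m$ indices, both miss $I$ with probability at most

$$(1-H)^2+r_mH(1-H)=(1-H)\big(1-(1-r_m)H\big).$$

Since $1+\mathcal O=1/(1-H)$, it follows that

$$1+\mathcal O(2n+m)\ge(1+\mathcal O(n))\big(1+(1-r_m)H\big)=1+(2-r_m)\mathcal O(n).$$

Define $\delta$ by $2^\delta=2-r_m$. Iteration gives $\mathcal O(2^j(n'+m))\ge2^{\delta j}\mathcal O(n')$. The lemma follows because $\mathcal O$ is nondecreasing. ∎

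Let $\tau=\inf\{k\ge1:X_k\in I\}$. Write $\mathbb P_I,\mathbb E_I$ for conditioning on $X_0\in I$, and put $W(t)=\mathbb P_I[\tau>t]$. Decomposing according to the last visit to $I$ gives $H(n)=p\int_0^nW$. We use this formula to define $H$ at real arguments. For $\theta\in(0,1)$, set

$$Q(\lambda)=\int_0^\infty W(t)\,t^{\theta-1}e^{-2t/\lambda}dt,\qquad q(\lambda)=\lambda^{-\theta}Q(\lambda)=\mathbb E_I\int_0^{\tau/\lambda}t^{\theta-1}e^{-2t}dt.$$

**Lemma 2.** *For every $\lambda\ge1$ and every integer $m\ge2$,*

$$-\frac{\lambda q'(\lambda)}{q(\lambda)}\le\frac{r_m}{\mathsf B(\theta)}+4H(\lambda)+\frac{8m^\theta}{Q(\lambda)}.\tag{3}$$

*Proof.* Let $A=\inf\{a\ge0:X_{-a}\in I\}$ and $A'=\inf\{a\ge0:X_{m+a}\in I\}$. Each equals $a$ with probability $H(a+1)-H(a)=pW(a)$. Put

$$\phi(t)=t^{(\theta-1)/2}e^{-t/\lambda},\qquad F=\phi(A+1),\qquad G=\phi(A'+1),$$

with $\phi(\infty)=0$. As $\phi$ is decreasing, $\mathbb EF^2\le pQ(\lambda)$ and $\mathbb EF\le p\int_0^\infty W\phi$. Also $\int_\lambda^\infty W\phi\le\lambda W(\lambda)\phi(\lambda)\le\int_0^\lambda W\phi$. By Cauchy–Schwarz on $[0,\lambda]$, we get $(\mathbb EF)^2\le4H(\lambda)\,pQ(\lambda)$. Since $F$ and $G$ have the same law,

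$$\mathbb E[FG]\le\big(r_m+4H(\lambda)\big)\,pQ(\lambda).\tag{4}$$

For a lower bound, note that $-a$ and $m+a'$ are consecutive visits to $I$ with probability $p\,\mathbb P_I[\tau=a+a'+m]$. In that case $A=a$ and $A'=a'$. Writing $\ell=k-m+2$, we obtain

$$\mathbb E[FG]\ge p\sum_{k\ge m}\mathbb P_I[\tau=k]\;e^{-\ell/\lambda}\sum_{i=1}^{\ell-1}\big(i(\ell-i)\big)^{(\theta-1)/2}.$$

The function $t\mapsto(t(\ell-t))^{(\theta-1)/2}$ is convex, so the inner sum is at least its integral over $[1,\ell-1]$. Its integral over $[0,\ell]$ is $\mathsf B(\theta)\ell^\theta$, and each omitted end contributes at most $2$. Since $\ell^\theta\ge k^\theta-m^\theta$, the inner sum is at least $\mathsf B(\theta)k^\theta-8m^\theta$. This last expression is negative for $k<m$. Using also $e^{-\ell/\lambda}\ge e^{-2k/\lambda}$, we get

$$\mathbb E[FG]\ge p\Big(\mathsf B(\theta)\,\mathbb E_I\big[\tau^\theta e^{-2\tau/\lambda}\big]-8m^\theta\Big).\tag{5}$$

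Finally, $-\lambda q'(\lambda)=\lambda^{-\theta}\,\mathbb E_I[\tau^\theta e^{-2\tau/\lambda}]$. Combining (4) and (5) and using $\mathsf B(\theta)\ge1$ gives (3). ∎

We now use Lemma 2 to improve Lemma 1 repeatedly. Call $\beta\in[0,1)$ *admissible* if $H(n)\ge c\min\{1,pn^{1-\beta}\}$ holds for all $n$, all $I$ and all sequences with $\rho(k)\le r_k$. By Lemma 1 with $n'=1$, the number $1-\delta$ is admissible.

Let $\beta$ be admissible. Take $\theta\in(\beta,1)$ with $R(\theta)>r_\infty$, and take $0<\kappa<1-\beta/\theta$. Write $r(t)=r_{\lfloor t\rfloor}$ and

$$J(s,n)=\frac1{\mathsf B(\theta)}\int_s^n r(\lambda^\kappa)\frac{d\lambda}\lambda.$$

We claim that

$$H(n)\ge c\min\{1,\;np\,e^{-J(1,n)}\}.\tag{6}$$

We may assume that $H(n)\le1/2$ and $pn^{1-\beta}\le1$, since otherwise $H(n)\ge c$. For $1\le\lambda\le n$, Lemma 1 and admissibility then give

$$H(\lambda)\le C(\lambda/n)^\delta,\qquad Q(\lambda)\ge e^{-2}\lambda^{\theta-1}H(\lambda)/p\ge c\lambda^{\theta-\beta}.$$

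Apply (3) with $m=\lfloor\lambda^\kappa\rfloor+1$. Because $\kappa\theta<\theta-\beta$, its last two terms have bounded integrals against $d\lambda/\lambda$ on $[1,n]$. Hence

$$q(s)\le Ce^{J(s,n)}q(n),\qquad1\le s\le n.\tag{7}$$

As $q(1)\ge e^{-2}$, claim (6) will follow once we show that $np\,q(n)\le CH(n)$.

Choose $\theta'$ with $r_\infty/\mathsf B(\theta)<\theta'<\theta$. Then $J(s,n)\le\theta'\log(n/s)+C$, so (7) gives $Q(s)\le C(s/n)^{\theta-\theta'}Q(n)$. Splitting the integral that defines $Q(n)$ at $s$, and using that $W$ is nonincreasing, gives

$$Q(n)\le e^2Q(s)+s^{\theta-1}\int_0^\infty W(t)e^{-2t/n}dt\le e^2Q(s)+2s^{\theta-1}H(n)/p.$$

Take $s=\varepsilon n$, with $\varepsilon$ a constant so small that $e^2Q(s)\le Q(n)/2$. This proves $np\,q(n)\le CH(n)$ for $n\ge1/\varepsilon$. For smaller $n$ it holds because $q\le C$ and $H(n)\ge p$. This proves (6).

Let $\beta_*$ be the infimum of the admissible numbers, and suppose that $R(\beta_*)>r_\infty$. We can then choose $\beta_*<\beta<\theta$ so close together that $r_\infty/\mathsf B(\theta)<\beta_*$. By (6), every number in $(r_\infty/\mathsf B(\theta),1)$ is admissible, which is a contradiction. Therefore $\beta_*\le\vartheta(r_\infty)$.

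Next we deduce that

$$H(n)\ge c\min\{1,y\},\qquad\text{where }y=np\,e^{-(1+\eta)L_n}.\tag{8}$$

If $r_\infty>0$, this follows from $L_n\ge\vartheta(r_\infty)\log n$. If $r_\infty=0$, every $\beta\in(0,1)$ is admissible. Choose $\theta$ near $0$ and $\kappa$ near $1$ so that $\kappa\mathsf B(\theta)\ge\pi/(1+\eta)$, and then choose $\beta<(1-\kappa)\theta$. A change of variables gives

$$J(1,n)\le\frac1{\kappa\mathsf B(\theta)}\sum_{k\le n}\frac{r_k}k\le(1+\eta)L_n,$$

so (6) implies (8).

If $y>1$, apply (8) at $n'=\lceil n/y\rceil\le2n/y$ to get $\mathcal O(n')\ge c$. Lemma 1 then gives $\mathcal O(n)\ge cy^\delta$. So in all cases $\mathcal O(n)\ge c\min\{y,y^\delta\}$, with $c\le1$. By concavity,

$$(1+y)^{c\delta}\le1+c\big((1+y)^\delta-1\big)\le1+c\min\{y,y^\delta\}\le\frac1{1-H(n)}.$$

This is (1). ∎

## Appendix B. Proof of Theorem 2

Let $1>\epsilon_1\ge\epsilon_2\ge\dots>0$ satisfy $\sum_j\epsilon_j/j=\infty$. Define a probability law $w$ on the positive integers, with tail $W$, by

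$$W(a)=\prod_{j=1}^a\Big(1-\frac{\epsilon_j}j\Big),\qquad w(j)=\frac{\epsilon_j}jW(j-1).$$

Let $\nu$ be the stationary renewal measure on subsets $T$ of $\mathbb Z$. For $a,b\ge0$, it gives mass $w(a+b+1)$ to the event that $-a$ and $b+1$ are consecutive points of $T$. Given that event, all other gaps are independent with law $w$. The measure $\nu$ is $\sigma$-finite and shift invariant, and $\nu(0\in T)=1$.

Let $\Pi$ be a Poisson process of triples $(T,y,z)$, with intensity $\nu\otimes dy\otimes dz$, where $y>0$ is a *priority* and $z\in[0,1]$ is a *label*. For each $t$, the priorities of the points with $t\in T$ form a Poisson process of unit rate. Let $X_t$ be the label of the one with least priority.

This sequence is strictly stationary. The labels are iid uniform and independent of the pairs $(T,y)$. So $X_0$ is uniform, and a union bound gives the second inequality in (2).

**Lemma 3.** $\displaystyle \mathbb ED_n\le\frac{nW(n)}{1-\epsilon_1}\Big(1+\log\frac1{W(n)}\Big)$.

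*Proof.* Let $N=\nu(T\cap[1,n]\ne\emptyset)=\sum_{a<n}W(a)$. Then $N=nW(n)+\sum_{j\le n}jw(j)\le nW(n)+\epsilon_1N$. Now count the points of priority at most $y$ whose sets meet $[1,n]$, and add the number of times in $[1,n]$ at which the least priority exceeds $y$. This gives $\mathbb ED_n\le yN+ne^{-y}$. Take $y=\log(1/W(n))$. ∎

For any stationary sequence,

$$\frac{\mathbb ED_n}n=\frac1n\sum_{a=0}^{n-1}\mathbb P\big[X_0\notin\{X_1,\dots,X_a\}\big].\tag{9}$$

By Lemma 3 the left side tends to zero. Hence every value almost surely recurs, and so recurs infinitely often.

We next bound the mixing coefficients. Fix $k\ge1$. Let $-A$ be the last point of $T$ in $(-\infty,0]$, and let $k+A'$ be its first point in $[k,\infty)$. Then $\nu(A=a)=\nu(A'=a)=W(a)$. With $\|\phi\|^2=\sum_aW(a)\phi(a)^2$, put

$$\varkappa(k)=\sup_{\|\phi\|,\|\psi\|\le1}\int\phi(A)\psi(A')\,d\nu\le1.$$

**Lemma 4.** $\rho(k)\le\varkappa(k)$.

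*Proof.* We use the Fock space identity of Last and Penrose (2011, Theorem 1.1). For square integrable functionals $F,G$ of a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$, it states that

$$\operatorname{Cov}(F,G)=\sum_{j\ge1}\frac1{j!}\langle F_j,G_j\rangle_{L^2(\Lambda^j)},\qquad F_j(e_1,\dots,e_j)=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\,\mathbb EF\Big(\Pi+\sum_{i\in S}\delta_{e_i}\Big).$$

Let $P_-$ be the orthogonal projection of $L^2(\Lambda)$ onto the functions of $(T\cap(-\infty,0],y,z)$. Let $P_+$ be the projection onto the functions of $(T\cap[k,\infty),y,z)$. Given $(A,A')$, these two parts of $T$ are independent, with laws depending only on $A$ and on $A'$ respectively. Therefore $\|P_-P_+\|=\varkappa(k)$.

If $F$ is a function of $(X_t)_{t\le0}$, then $F_j=P_-^{\otimes j}F_j$. If $G$ is a function of $(X_t)_{t\ge k}$, then $G_j=P_+^{\otimes j}G_j$. Hence $|\langle F_j,G_j\rangle|\le\varkappa(k)^j\|F_j\|\|G_j\|$. Sum over $j$, apply Cauchy–Schwarz, and use the identity again for the two variances. ∎

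It remains to choose the $\epsilon_j$.

**The case $r_\infty>0$.** Take $\epsilon_j=\theta:=\vartheta(r_\infty)$ for all $j$, so that $w$ is the Sibuya law. Then $W(a)=\mathbb EY^a$, where $Y$ has the Beta$(1-\theta,\theta)$ law. For $k=1$,

$$\nu(A=a,A'=b)=w(a+b+1)=\mathbb E[Y^{a+b}(1-Y)].$$

Let $\gamma=(1+\theta)/2$ and $\chi(b)=\Gamma(b+\gamma)/(\Gamma(\gamma)\,b!)$, so that $\sum_b\chi(b)Y^b=(1-Y)^{-\gamma}$. Evaluating the beta integrals gives

$$\frac{\sum_bw(a+b+1)\chi(b)}{W(a)\chi(a)}=\frac{\mathbb E[Y^a(1-Y)^{1-\gamma}]}{\chi(a)\,\mathbb EY^a}=R(\theta)\frac{\Gamma(a+1)^2}{\Gamma(a+\gamma)\Gamma(a+2-\gamma)}\le R(\theta),$$

where the last step is the log-convexity of $\Gamma$. By Schur's test, $\varkappa(1)\le R(\theta)$. Thus $\rho(k)\le\rho(1)\le r_\infty\le r_k$. Moreover $W(n)\le n^{-\theta}$ and $L_n\sim\theta\log n$, so Lemma 3 gives (2).

**The case $r_\infty=0$.** For $\zeta\in(0,1)$ and $0<\epsilon\le\zeta/8$, take

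$$\epsilon_j=\min\Big\{\epsilon,\ \frac{1-\zeta}\pi\,r_{\lceil(4j)^{1+\zeta}\rceil}\Big\}.$$

Comparison with an integral, together with $r_k\sim\pi\vartheta(r_k)$, gives $\sum_{j\le n}\epsilon_j/j\ge(1-3\zeta)L_n-C$. So $W(n)\le Ce^{-(1-3\zeta)L_n}$, and Lemma 3 gives (2) if $\zeta$ is small. We show that $\varkappa(k)\le r_k$ for all $k$ if $\epsilon$ is small.

Let $u(t)$ be the probability of a renewal at $t$, given one at $0$. The hazard $\epsilon_j/j$ is decreasing. So, when two renewal processes are driven by the same uniform variables, the one that renewed more recently renews whenever the other does. Comparing a start at $0$ with a start at $1$ shows that $u$ is nonincreasing. Decomposing by the last renewal gives

$$1=\sum_{s=0}^tu(t-s)W(s)\ge(t+1)u(t)W(t).\tag{10}$$

Since $-\log(1-\epsilon/j)\le2\epsilon\log(1+1/j)$, we have $W(t)\ge(t+1)^{-2\epsilon}$. Hence $u(t)\le(t+1)^{2\epsilon-1}$.

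Let $\phi,\psi\ge0$ have norm at most one. Either $T$ misses $(0,k)$, or its first and last points there are $1+s$ and $k-1-s'$. Thus

$$\int\phi(A)\psi(A')\,d\nu=\sum_{a,b\ge0}w(a+b+k)\phi(a)\psi(b)+\sum_{s+s'\le k-2}M(s,s')\,U\phi(s)\,U\psi(s'),\tag{11}$$

where

$$U\phi(s)=\frac1{W(s)}\sum_aw(a+s+1)\phi(a),\qquad M(s,s')=W(s)\,u(k-2-s-s')\,W(s').$$

For every $j\ge1$,

$$\frac{w(a+b+j)}{\sqrt{W(a)W(b)}}\le\frac{\epsilon_{a+b+j}}{a+b+1}.$$

By Hilbert's inequality (Hardy, Littlewood and Pólya, 1952, Chapter IX), the matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$ on $\ell^2$. So the first sum in (11) is at most $\pi\epsilon_k$. For the same reason, $\|U\phi\|\le\pi\epsilon$ and $\|\mathbf 1_{\{s\ge\ell-1\}}U\phi\|\le\pi\epsilon_\ell$ for every $\ell\ge1$.

Take $\ell=\lceil k^{1/(1+\zeta)}/4\rceil\le k$, so that $\pi\epsilon_k\le\pi\epsilon_\ell\le(1-\zeta)r_k$. The kernel $M$ is symmetric, and its row sums are at most $W(s)$ by (10). Its bilinear form therefore has norm at most one with respect to $\|\cdot\|$. So the terms of the second sum with $s\ge\ell-1$ or $s'\ge\ell-1$ contribute at most $2\pi^2\epsilon\,\epsilon_\ell$.

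In the remaining terms, $k-2-s-s'\ge k/2$. The row sums of that part of $M$ are at most

$$W(s)\,(\ell-1)(k/2)^{2\epsilon-1}\le W(s)\,k^{-\zeta/4}.$$

These terms contribute at most $\pi^2\epsilon^2k^{-\zeta/4}$. Altogether, since $2\pi\epsilon\le\zeta$,

$$\varkappa(k)\le(1-\zeta)(1+2\pi\epsilon)r_k+\pi^2\epsilon^2k^{-\zeta/4}\le(1-\zeta^2)r_k+\pi^2\epsilon^2k^{-\zeta/4}.$$

Our assumptions give $\inf_kk^{\zeta/4}r_k>0$. For small $\epsilon$, the right side is therefore at most $r_k$ for every $k$. ∎

## Appendix C. Proof of Theorem 3

Strong mixing controls only bounded variables, so we cap the number of values kept from each block. The next lemma bounds the overlap of the capped blocks. Its weights are those of Landau (1913). Its use of Gaussian signs follows the idea of Kolmogorov and Rozanov (1960), and is related to the Hilbert space covariance inequality of Dehling and Philipp (1982).

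**Lemma 5.** *Let $(V_i)_{i\in\mathbb Z}$ be a stationary sequence of random sets, each consisting of at most $d$ of the values $X_t$. Suppose the strong mixing coefficient between $\sigma(V_i:i\le0)$ and $\sigma(V_i:i\ge1)$ is at most $a$. Then, for every $K\ge1$,*

$$\mathbb E\Big[\sum_{i=1}^K|V_i|-\Big|\bigcup_{i=1}^KV_i\Big|\Big]\le Kd\,a\,(2\log K+9).$$

*Proof.* Let $w_k=\mathbb E|(V_0\cap V_k)\setminus(V_1\cup\dots\cup V_{k-1})|$. The left side counts pairs of consecutive appearances of a value, so it is at most $K\sum_{k=1}^Kw_k$.

Let $\phi_i=\binom{2i}i4^{-i}$. Then $\sum_{i+j=k-1}\phi_i\phi_j=1$ for $k\ge1$. Also $\phi_i^2\le1/(\pi i)$ for $i\ge1$, so

$$\Phi:=\sum_{i=0}^{K-1}\phi_i^2\le1+\frac{1+\log K}\pi.$$

Define finitely supported functions $u,v$ on $\mathbb R$ as follows. Put $u(x)=\phi_i$ if $i$ is the least index in $[0,K)$ with $x\in V_{-i}$. Put $v(x)=\phi_j$ if $j$ is the least index in $[0,K)$ with $x\in V_{1+j}$. Both vanish elsewhere. In $\ell^2(\mathbb R)$,

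$$\|u\|^2,\|v\|^2\le d\Phi,\qquad \mathbb E\langle u,v\rangle=\sum_{0\le i,j<K}\phi_i\phi_jw_{i+j+1}\ge\sum_{k=1}^Kw_k.$$

It suffices to prove that $\mathbb E\langle u,v\rangle\le2\pi a\,d\Phi$.

Let $\xi$ be a random function, independent of the data, whose values on the dyadic intervals of length $2^{-N}$ are independent standard Gaussian constants. Put $F=\operatorname{sign}\sum_xu(x)\xi(x)$, with $\operatorname{sign}0=0$. Define $G$ in the same way from $v$, and $G'$ from a copy $v'$ of $v$ independent of everything else. The covariance inequality for bounded variables, applied conditionally on $\xi$, gives

$$\mathbb E[FG]\le\mathbb E[FG']+4a.$$

Let $N\to\infty$. The supports of $u$ and $v'$ are almost surely disjoint, because $X_0$ has no atoms. So $\mathbb E[FG']\to0$. By the arcsine formula for Gaussian signs and dominated convergence,

$$\mathbb E[FG]\to\frac2\pi\,\mathbb E\arcsin\frac{\langle u,v\rangle}{\|u\|\|v\|}\ge\frac2\pi\,\frac{\mathbb E\langle u,v\rangle}{d\Phi}.$$

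Here $0/0=0$, and we used $\langle u,v\rangle\ge0$. This proves the lemma. ∎

We apply Lemma 5 along a sequence of scales, adjusting the cap at each one. Put $a(t)=\alpha(\lfloor t\rfloor)+(\log et)^{-5/4}$ for $t\ge1$. This function decreases to zero, and

$$\int_1^na(t)\frac{dt}t\le\sum_{k\le n}\frac{\alpha(k)}k+4.\tag{12}$$

Start from a large integer $n_0$ and $d_0=1$. Given $n_j$ and $d_j$, define

$$e_j=\frac{\mathbb E(d_j-D_{n_j})_+}{d_j},\qquad m_j=\Big\lceil\frac{n_j}{\log n_j}\Big\rceil,\qquad a_j=a(m_j),$$

$$K_j=\big\lceil\exp(a_j^{-2/3})\big\rceil,\qquad M_j=\lceil1/a_j\rceil,\qquad\delta_j=a_j(2\log K_j+9),$$

$$n_{j+1}=K_jM_j(n_j+m_j),\qquad d_{j+1}=\lfloor K_jM_jd_j(1-e_j-\delta_j)\rfloor.$$

Note that $e_0=0$. We show by induction that, if $n_0$ is large, then $e_j+\delta_j\le1/2$ and

$$e_{j+1}\le C\sqrt{a_j},\tag{13}$$

with $C$ an absolute constant. Since $\delta_j=O(a_j^{1/3})$, the first assertion follows from (13) at the previous step.

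To prove (13), drop the index $j$. Cut time into blocks of length $n$, separated by $m$ unused indices. Let $V_i$ consist of the first $d$ distinct values in block $i$, or of all of them if there are fewer. Then $\mathbb E|V_i|=d(1-e)$.

Let $U_l$ be the union of the $l$th group of $K$ consecutive sets $V_i$, and put $\Sigma=\sum_{l=1}^M|U_l|$. Lemma 5 gives $\mathbb E\Sigma\ge KMd(1-e-\delta)\ge d_{j+1}$. Applying Lemma 5 to the sets $U_l$, and the covariance inequality to their sizes, gives

$$\mathbb E\Big[\Sigma-\Big|\bigcup_{l=1}^MU_l\Big|\Big]\le KMd\,a(2\log M+9),\qquad\operatorname{Var}\Sigma\le(KMd)^2\Big(\frac1M+4a\Big).$$

Moreover,

$$(d_{j+1}-D_{n_{j+1}})_+\le|\Sigma-\mathbb E\Sigma|+\Sigma-\Big|\bigcup_{l=1}^MU_l\Big|.$$

Since $d_{j+1}\ge KMd/4$, these bounds prove (13).

As $j\to\infty$, we have $\log(n_{j+1}/n_j)\sim a_j^{-2/3}=O((\log n_j)^{5/6})$, and so

$$\delta_j\sim2a_j^{1/3}\sim2a_j\log(n_{j+1}/n_j).$$

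The quantities $m_j/n_j$, $a_j$ and $e_{j+1}$ are all $o(\delta_j)$. The definitions give

$$\log\frac{n_{j+1}}{d_{j+1}}-\log\frac{n_j}{d_j}\le\log\Big(1+\frac{m_j}{n_j}\Big)-\log(1-e_j-\delta_j-a_j),$$

where $a_j$ accounts for the rounding in $d_{j+1}$. Summing, we get for every $\zeta\in(0,1)$

$$\log\frac{n_j}{d_j}\le C_\zeta+(2+\zeta)\sum_{i<j}a_i\log\frac{n_{i+1}}{n_i}.$$

For large $i$ we have $m_i\ge n_{i+1}^{1-\zeta}$, so $a_i\le a(t^{1-\zeta})$ for $t\in[n_i,n_{i+1}]$. A change of variables yields

$$\log\frac{n_j}{d_j}\le C'_\zeta+\frac{2+\zeta}{1-\zeta}\int_1^{n_j^{1-\zeta}}a(t)\frac{dt}t.\tag{14}$$

Finally, let $n_{j-1}\le n\le n_j$ with $j$ large, so that $n_j^{1-\zeta}\le n$. By (9), $\mathbb ED_n/n$ is nonincreasing. Hence

$$\frac{\mathbb ED_n}n\ge\frac{\mathbb ED_{n_j}}{n_j}\ge\frac{d_j}{2n_j}.$$

Combining this with (12) and (14), with $\zeta$ small, proves the theorem for large $n$. The remaining $n$ are covered by decreasing $c$. ∎

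## References

Abadi, M. and B. Saussol (2011). Hitting and returning to rare events for all alpha-mixing processes. *Stochastic Processes and their Applications* 121, 314–323.

Alvarez, L. A. F. and C. C. X. Pinto (2023). A maximal inequality for local empirical processes under weak dependence. arXiv:2307.01328.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10, 689–701.

Dombry, C. and Z. Kabluchko (2018). Random tessellations associated with max-stable random fields. *Bernoulli* 24, 30–52.

Gao, Y., Y. Hou and Z. Lin (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

Hardy, G. H., J. E. Littlewood and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and its Applications* 20, 135–141.

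Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and its Applications* 5, 204–208.

Landau, E. (1913). Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik* 21, 42–50 and 250–255.

Last, G. and M. D. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields* 150, 663–690.

Peligrad, M. (1982). Invariance principles for mixing sequences of random variables. *Annals of Probability* 10, 968–981.

Peller, V. V. and S. V. Khrushchev (1982). Hankel operators, best approximations, and stationary Gaussian processes. *Russian Mathematical Surveys* 37, 61–144.

Rosiński, J. and G. Samorodnitsky (1996). Classes of mixing stable processes. *Bernoulli* 2, 365–377.
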